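# Local variance reduction fails for the Gibbs sampler on large critical planar Ising lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can a better estimator make up for a slow Gibbs sampler? We consider the checkerboard Gibbs sampler for binary nearest neighbor fields on the $N\times N$ torus. Our estimators differ from the empirical estimator by a sum of terms of fixed range, each with mean zero under every boundary condition. The terms may be chosen optimally, with full knowledge of the field. For a homogeneous ferromagnet with fixed parameters and a translation invariant function, we show that the fraction of the asymptotic variance removed tends to zero as the integrated autocorrelation time tends to infinity, uniformly in $N$. For inhomogeneous fields with bounded parameters, the same holds for martingale control variates in ferromagnets, and for Poisson equation control variates with couplings of any sign. For the nearest neighbor correlation of the critical Ising model, the best estimator of any fixed range gains nothing in the limit $N\to\infty$, although the efficiency of the empirical estimator is only $O(N^{-2}\log^3N)$.

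## 1 Introduction

Let $\pi$ be a nearest neighbor random field on a square lattice, and let $f$ be a function whose expectation $\pi f$ is wanted. The checkerboard Gibbs sampler resamples the even sites and the odd sites in turn. It produces a *fine chain* $Z^0,Z^1,\dots$, two steps of which make one sweep. The expectation is approximated by

$$E_n^0f=\frac1n\sum_{i=0}^{n-1}f(Z^{2i})\qquad\text{or}\qquad G_nf=\frac1{2n}\sum_{j=0}^{2n-1}f(Z^j).$$

Write $\sigma^2(f)$ for the asymptotic variance of $G_nf$. The ratio $\tau=\sigma^2(f)/\operatorname{var}_\pi f$ is the *integrated autocorrelation time*.

Greenwood, McKeague and Wefelmeyer (1996) asked whether $E_n^0f$ wastes information, and proved that $G_nf$ is at least as good. In their simulations of the Ising model on a small torus, $G_nf$ removes 49% of the variance of the estimated nearest neighbor correlation at inverse temperature $\beta=0.05$. At $\beta=0.4$, near the critical value $\beta_c\approx0.44$, it removes 0%.

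Many more elaborate estimators are available. They include Rao–Blackwellization (Liu et al., 1994), von Mises statistics (Greenwood et al., 1999), and control variates based on the Poisson equation (Assaraf and Caffarel, 1999; Dellaportas and Kontoyiannis, 2012; Berg et al., 2019). Lattice field theory uses fitted Schwinger–Dyson control variates (Bhattacharya et al., 2023; Bedaque and Oh, 2023). On a large lattice it is natural to use these methods in *local* form, with each term looking at a bounded window, so that the cost stays proportional to that of the sampler. Does any local method still work when $\tau$ is large?

Locality alone does not settle this. For a Gaussian nearest neighbor field, a local control variate removes all the variance of a linear function, however large $\tau$ is. Its coefficients simply grow with $\tau$. A negative answer must therefore allow arbitrary coefficients, and must use some property of the field.

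We give a negative answer for binary fields in two dimensions. For the Ising model it takes the form of a zero–one law. Let $f$ be the nearest neighbor correlation, and let $\mathrm{gain}_r$ be the largest fraction of $\sigma^2(f)$ removed by a local estimator of range $r$, as defined in Section 2. Then

$$\lim_{r\to\infty}\inf_N\ \mathrm{gain}_r=1\quad(\beta<\beta_c),\qquad \lim_{N\to\infty}\mathrm{gain}_r=0\ \text{ for every } r\quad(\beta=\beta_c).$$

The first statement is an easy consequence of rapid mixing. The second is the new one, and it does not come from a lack of information in the output. At $\beta_c$ we show that $\sigma^2(f)\ge c/\log N$, whereas a maximum likelihood estimator that is told none of the couplings has asymptotic variance $O(N^{-2}\log^2N)$. The general results behind the second statement hold at every temperature and do not use the exact solution of the model. The range is always held fixed, and our rates for the checkerboard sweep are at best logarithmic.

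The proof has three steps. First, in two dimensions a sum of bounded local functions has little Dirichlet energy at low frequencies. This is a dynamical relative of the theorem of Mermin and Wagner (1966). It uses Chebyshev polynomials as in Carne (1985) and Gosset and Huang (2016).

Second, for ferromagnets we dominate an arbitrary control variate by one derived from the magnetization. The tool is a discrete version of the positive semigroup on gradients of Helffer and Sjöstrand (1994). It is obtained by choosing weights on two-dimensional cells, a device used for graph curvature by Jost and Münch (2021).

Third, since that semigroup belongs to the continuous time sampler, we pass to the checkerboard sweep by an iteration. The resulting approximation is in the spirit of Varadhan's (1993) method for nongradient systems.

For the critical Ising model, Masaoka et al. (2025) proved that the relaxation time is at least $cN^2/\log^2N$. This gives no lower bound on the autocorrelation time of a given function. For the nearest neighbor correlation, the test function argument of Halperin (1973) gives only $\tau\ge c\log N$. We obtain $\tau\ge cN^2/\log^2N$ along the way.

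Section 2 defines local estimators and computes their covariance with $G_nf$. Section 3 contains the two-dimensional estimate, and Theorem 1 applies it to Poisson equation control variates. Section 4 treats ferromagnets and contains the main result, Theorem 2. Section 5 treats the Ising model.

## 2 Two-step Gibbs samplers and local estimators

In this section we define the estimators and express their performance in terms of operators on $L^2(\pi)$.

Let $S=(\mathbb Z/N\mathbb Z)^2$, with $N\ge4$ even. Write $d$ for the graph distance and $B(s,R)$ for the closed ball of radius $R$. The field on $\{-1,1\}^S$ is

$$\pi(x)\propto\exp\Big(\sum_{\langle s,y\rangle}J_{sy}x_sx_y+\sum_sh_sx_s\Big),\qquad |J_{sy}|,\,|h_s|\le b. \tag{2.1}$$

It is *ferromagnetic* if all $J_{sy}\ge0$, and *homogeneous* if it is invariant under translations. Positive constants $K$ and $c$ may change from line to line. Unless stated otherwise, they depend only on $b$ and on the range or radius in question. All one-site conditional probabilities are at least $c$.

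The inner product and norm of $L^2(\pi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Let $P_\Lambda$ be conditional expectation given the spins outside $\Lambda$. Write $P_s$, $P_{\rm e}$, $P_{\rm o}$ when $\Lambda$ is one site, the even sites, or the odd sites, and put $D_s=I-P_s$. The projections $P_s$ and $P_y$ commute unless $s$ and $y$ are neighbors. Define

$$A=2I-P_{\rm e}-P_{\rm o},\qquad H=I-\tfrac12A,\qquad L=\sum_sD_s.$$

Then $0\le H\le I$, and $-L$ generates the continuous time sampler. Both $A$ and $L$ are invertible on centered functions, and inverses are taken there. In proofs we assume that $f$ is centered and not zero.

The step from $Z^{2i}$ to $Z^{2i+1}$ uses $P_{\rm e}$, and the next step uses $P_{\rm o}$. Asymptotic variances do not depend on the initial law, so we take the fine chain to be stationary and indexed by $\mathbb Z$. Run backwards, it is again a checkerboard sampler.

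A *control variate of range* $r\ge1$ is a sum $C=\sum_sC_s$ with two properties:

1. $C_s$ is a function of the $Z^j_y$ with $y\in B(s,r)$ and $0\le j\le2r$.
2. $C_s$ has mean zero under the stationary checkerboard sampler in $B(s,3r)$, for every frozen configuration outside that ball.

Put $|C|^2=\sum_s\|C_s\|_\infty^2$. Let $C^{(i)}$ be $C$ shifted by $i$ sweeps, and let $\bar C_n=n^{-1}\sum_{i=0}^{n-1}C^{(i)}$. A *local estimator* is one of the form $G_nf-\bar C_n$. The $C_s$ may depend in any way on $\pi$, $f$ and $N$.

For a function $g_s$ of the spins near $s$, examples of such terms are $g_s(Z^0)-g_s(Z^1)$ and $(g_s-P_\Lambda g_s)(Z^0)$, with $\Lambda$ a block near $s$. For another example, update the sites one at a time, even sites first. Suppose that $C_s$ is known once $s$ has been updated in the first sweep, and has conditional mean zero given everything before that update. We then say that $C$ is of *martingale type*.

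Let $v(C)$ be the asymptotic variance of $\bar C_n$, and $v(f,C)$ its asymptotic covariance with $G_nf$. Subtracting the best multiple of $\bar C_n$ removes the fraction

$$\mathrm{gain}(f,C)=\frac{v(f,C)^2}{\sigma^2(f)\,v(C)}$$

of the asymptotic variance, where $0/0=0$.

A *local sum* of radius $R\ge1$ is a function $g=\sum_sg_s$ in which $g_s$ depends only on the spins in $B(s,R)$. Put $|g|^2=\sum_s\|g_s\|_\infty^2$. The sum is *null* if $P_{B(s,R)}g_s=0$ for all $s$. The variance formula in the next lemma goes back to Greenwood et al. (1998).

**Lemma 1** *We have $\sigma^2(f)=\langle f,A^{-1}f\rangle$, so $\tau\ge1/2$. For every control variate $C$ of range $r$ there is a null sum $\Phi$ of radius $3r+1$ with $|\Phi|\le|C|$ and*

$$|v(f,C)-\langle\Phi,A^{-1}f\rangle|\le K\|f\|\,|C|.$$

**Proof** Let $u=A^{-1}f$. Then $P_{\rm e}f=P_{\rm e}u-P_{\rm e}P_{\rm o}u$, and likewise with the parities exchanged. By telescoping,

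$$\sum_{j\ge1}E(f(Z^j)\mid Z^0)=P_{\rm e}u(Z^0),\qquad\sum_{j\le-1}E(f(Z^j)\mid Z^0)=P_{\rm o}u(Z^0). \tag{2.2}$$

Hence $\sum_jEf(Z^0)f(Z^j)=2\langle f,u\rangle$. The same holds with $Z^1$ in place of $Z^0$, and the variance formula follows.

Generate each update from an independent uniform variable. Then $C_s$ involves only initial spins and uniform variables in $B(s,3r)$. Thus $\phi_s^-=E(C_s\mid Z^0=\cdot)$ depends only on that ball, and is unchanged when the outside is frozen. Property 2 says that $\Phi^-=\sum_s\phi_s^-$ is null of radius $3r$. By time reversal, so is $\Phi^+=E(C\mid Z^{2r}=\cdot)$. By (2.2) and the Markov property,

$$v(f,C)=\frac12\sum_{j\in\mathbb Z}Ef(Z^j)C=\frac12\langle P_{\rm e}\Phi^++P_{\rm o}\Phi^-,u\rangle+\frac12\sum_{j=0}^{2r}Ef(Z^j)C.$$

On a function of the spins in a ball, $P_{\rm e}$ and $P_{\rm o}$ resample only sites of that ball. Therefore $\Phi=\frac12(P_{\rm e}\Phi^++P_{\rm o}\Phi^-)$ is null of radius $3r+1$, with $|\Phi|\le|C|$.

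If $d(s,y)>6r$, then $C_s$ and $C_y$ are independent given $Z^0$, so $EC_sC_y=\langle\phi_s^-,\phi_y^-\rangle=0$. Hence $EC^2\le K|C|^2$, which bounds the last sum. □

The following comparison is a form of the detectability lemma; see Anshu et al. (2016).

**Lemma 2** *Let $W=I+L^{-1}$. On centered functions, $A\le L$ and $\frac13W\le A^{-1}\le10W$.*

**Proof** For commuting projections, $I-\prod P_s\le\sum D_s$. Hence $A\le L$. Together with $A\le2I$ this gives $W\le3A^{-1}$.

Let $g$ be centered, $g'=P_{\rm e}g$ and $g''=P_{\rm o}g'$. Both $\|g-g''\|$ and $\|g'-g''\|$ are at most $\|g-P_{\rm e}g\|+\|g-P_{\rm o}g\|$. Their squares are therefore at most $2\langle g,Ag\rangle$.

For odd $s$ we have $D_sg''=0$. For even $s$, let $O_s$ be the set of odd sites not adjacent to $s$. Since $D_s$ commutes with $P_{O_s}$ and annihilates $g'$,

$$\|D_sg''\|=\|D_s(P_{O_s}-P_{\rm o})g'\|\le\|(P_{O_s}-P_{\rm o})g'\|.$$

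Diagonalize the $D_y$, $y$ odd, simultaneously. The projection $P_{O_s}-P_{\rm o}$ selects the eigenspaces on which $\{y:D_y=1\}$ is a nonempty set of neighbors of $s$. Hence $\sum_{s\text{ even}}(P_{O_s}-P_{\rm o})\le4(I-P_{\rm o})$, and $\langle g'',Lg''\rangle\le8\langle g,Ag\rangle$. By the Schwarz inequality,

$$\langle f,g\rangle^2\le\langle f,Wf\rangle\big(\|g-g''\|^2+\langle g'',Lg''\rangle\big)\le10\langle f,Wf\rangle\langle g,Ag\rangle.$$

Take $g=A^{-1}f$. □

## 3 Local sums in two dimensions

In this section we show that a local sum has little energy at low frequencies. This energy is measured by the operators

$$U_t=H^t(I-H^2),\qquad t=1,2,\dots.$$

They decrease in $t$ and satisfy $0\le U_t\le2/t$ and $\sum_tU_t\le2$. The spectral theorem also gives

$$\langle H^tg,AH^tg\rangle\le2\langle g,U_{2t}g\rangle,\qquad\|g-H^tg\|^2\le t\langle g,Ag\rangle. \tag{3.1}$$

Suppose that $g$ and $g'$ depend only on $B(s,R)$ and $B(y,R)$, respectively. For a polynomial $p$,

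$$\langle g,p(H)g'\rangle=p(1)\langle g,g'\rangle\qquad\text{if }\deg p\le d(s,y)-2R. \tag{3.2}$$

Indeed, a product of $k\le\deg p$ factors $P_{\rm e}$, $P_{\rm o}$ acts on $g'$ as a product of projections $P_z$ with $z\in B(y,R+k-1)$. Each of these fixes $g$.

We obtain better rates when, for some $0<\alpha\le1$ and $K_0$,

$$\sum_{y\in B(s,\ell)}\operatorname{cov}(x_s,x_y)\le K_0\ell^{2-\alpha}\qquad\text{for all }s\text{ and }\ell\ge1. \tag{D}$$

When (D) is assumed, constants may also depend on $\alpha$ and $K_0$.

**Proposition 1** *(a) For every field (2.1) and every local sum $g$ of radius $R$,*

$$\langle g,U_tg\rangle\le K(\log(t+1))^{-1/4}|g|^2.$$

*(b) If the field is ferromagnetic and satisfies (D), and $g=\sum_sa_sx_s$ with $a_s\ge0$, then $\langle g,U_tg\rangle\le Kt^{-\alpha/4}\sum_sa_s^2$.*

**Proof** (a) Write $g_s=a_se_s$ with $a_s=\|g_s\|_\infty$ and $\|e_s\|\le1$. Put $\Gamma_t(s,y)=\langle e_s,U_te_y\rangle$.

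Let $q_t$ be the law of simple random walk on $\mathbb Z$ after $t$ steps, and let $T_k$ be the Chebyshev polynomials. Since $z^t=\sum_kq_t(k)T_{|k|}(z)$, we have, with $m=t+2$,

$$U_t=\sum_k\big(q_t(k)-q_m(k)\big)\big(T_{|k|}(H)-I\big),\qquad q_t(k)-q_m(k)=q_m(k)\frac{m-k^2}{m(m-1)}.$$

Here $\|T_{|k|}(H)\|\le1$. By (3.2), only terms with $|k|>d(s,y)-2R$ contribute to $\Gamma_t(s,y)$. The sums $\sum_kq_m(k)(1+k^2/m)e^{|k|/\sqrt m}$ are bounded in $m$. Hence

$$|\Gamma_t(s,y)|\le\frac Kt\exp\Big(-\frac{d(s,y)}{2\sqrt t}\Big). \tag{3.3}$$

Put $\gamma_s(t)=t\Gamma_t(s,s)$, so that $\sum_t\gamma_s(t)/t\le2$. By the Schwarz inequality, $|\Gamma_t(s,y)|\le(2\gamma_s(t))^{1/2}/t$. Take the geometric mean of this bound and (3.3), and sum over $y$. Because the lattice is two-dimensional,

$$\sum_y|\Gamma_t(s,y)|\le\frac Kt\gamma_s(t)^{1/4}\sum_ye^{-d(s,y)/(4\sqrt t)}\le K\gamma_s(t)^{1/4}.$$

For $t\le T$ it follows that

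$$\langle g,U_Tg\rangle\le\langle g,U_tg\rangle\le K\sum_sa_s^2\gamma_s(t)^{1/4}.$$

Average over $t=1,\dots,T$ with weights proportional to $1/t$. By Jensen's inequality, the average of $\gamma_s(t)^{1/4}$ is at most $(2/\log(T+1))^{1/4}$.

(b) Take $e_s=x_s$. In a ferromagnet, $H$ preserves increasing functions. Since $(I-H)x_s=\frac12D_sx_s$,

$$\Gamma_t(s,y)=\tfrac12\langle D_sx_s,(I+H)H^tx_y\rangle\ge0.$$

Let $\ell=\lceil4\sqrt t\log(t+1)\rceil$. By (3.3), the entries with $d(s,y)>\ell$ have row sums at most $K/t$.

Let $V_s$ be the square of side $\min(2\ell,N)$ with lower left corner $s$, and put $w(s,y)=|V_s\cap V_y|/|V_s|$. The matrix $w$ is positive semidefinite. Its entries are at least $1/2$ when $d(s,y)\le\ell$, and vanish when $d(s,y)>4\ell$.

Let $\Sigma$ be the covariance matrix of the spins. Its entries are nonnegative by the FKG inequality. The matrix $2\Sigma/t-\Gamma_t$ is positive semidefinite, and hence so is its entrywise product with $w$. Writing $\circ$ for that product, we get from (D)

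$$a'\Gamma_ta\le2a'(\Gamma_t\circ w)a+\frac Kta'a\le\frac4ta'(\Sigma\circ w)a+\frac Kta'a\le\frac{K\ell^{2-\alpha}}t\,a'a.$$

This is at most $Kt^{-\alpha/4}a'a$. □

The estimator $G_n(f-Ag)$ has asymptotic variance zero if $g$ solves the Poisson equation $Ag=f-\pi f$. The next theorem shows that no local sum comes close to doing this when $\tau$ is large.

**Theorem 1** *Let $\pi$ be any field (2.1), with couplings of any sign. For every nonconstant $f$ and every local sum $g$ of radius $R$,*

$$\sigma^2(f-Ag)\ge\big(1-K(\log(2+\tau))^{-1/4}\big)\sigma^2(f).$$

**Proof** We may assume that $g$ is not constant. By Lemma 1,

$$\sigma^2(f-Ag)\ge\sigma^2(f)-\langle f,g\rangle^2/\langle g,Ag\rangle.$$

Expand $g=\sum_\Lambda\hat g(\Lambda)\prod_{y\in\Lambda}x_y$ and drop the constant term. Each $\Lambda$ that occurs lies in a ball of radius $R$. Assigning it to one such ball represents $g$ as a local sum with $|g|^2\le K\sum\hat g(\Lambda)^2$.

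The change in $g$ caused by flipping $x_s$ depends on boundedly many spins, whose law is comparable to the uniform law. Hence $\|D_sg\|^2\ge c\sum_{\Lambda\ni s}\hat g(\Lambda)^2$, and

$$\sum_{\Lambda\ne\emptyset}\hat g(\Lambda)^2\le K\langle g,Lg\rangle. \tag{3.4}$$

A product of more than $|B(s,R)|$ distinct $D_y$ of equal parity annihilates $g$. Simultaneous diagonalization for each parity gives $\langle g,Lg\rangle\le K\langle g,Ag\rangle$. Thus $|g|^2\le K\langle g,Ag\rangle$.

Now split $g$ into $g-H^tg$ and $H^tg$. By (3.1) and Proposition 1,

$$|\langle f,g\rangle|\le\Big(\sqrt t\,\|f\|+K(\log(t+1))^{-1/8}\sigma(f)\Big)\langle g,Ag\rangle^{1/2}.$$

Use $\|f\|=\tau^{-1/2}\sigma(f)$ and take $t=\lceil\sqrt\tau\,\rceil$. □

**Remark** If $f$ is itself a local sum, the best multiple of $g=f$ removes at least the fraction $1/(2\tau)$ of the variance, because $A\le2I$. For such $f$, this method has a gain bounded away from zero exactly when $\tau$ stays bounded.

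## 4 Ferromagnetic fields

We now treat control variates that need not come from the Poisson equation. Throughout this section the field is ferromagnetic.

Let $\delta_s(g)$ be the largest absolute change in $g$ caused by flipping $x_s$, and let $\delta(g)^2=\sum_s\delta_s(g)^2$. An *edge* of the cube $\{-1,1\}^S$ is a pair $(x,s)$ with $x_s=-1$. It leads to the configuration $x^s$ in which that spin is raised. Put

$$\nabla g(x,s)=g(x^s)-g(x),\qquad\mu(x,s)=\frac{\pi(x)\pi(x^s)}{\pi(x)+\pi(x^s)}.$$

Then

$$\langle g,D_sg'\rangle=\sum_x\mu(x,s)\nabla g(x,s)\nabla g'(x,s),\qquad\sum_x\mu(x,s)\le\tfrac14. \tag{4.1}$$

In particular $L=\nabla^*\nabla$, where $\nabla$ maps $L^2(\pi)$ into $L^2(\mu)$.

**Lemma 3** *Let $\Phi=\sum_sD_s\psi_s$ with $\delta_s(\psi_s)\le a_s$. For $t\ge1$,*

$$\langle\Phi,L^{-1}e^{-2tL}\Phi\rangle\le\eta(t)\sum_sa_s^2,$$

*where $\eta(t)=K(\log(t+1))^{-1/4}$. Under (D) one can take $\eta(t)=Kt^{-\alpha/8}$.*

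**Proof** Label the corners of a two-dimensional face of the cube by $0,1,2,3$, with $0$ the lowest and $3$ the highest. Write $\pi_i$ for their probabilities, and $\mu_{ij}$, $\xi_{ij}$ for values on its edges. Since the field is ferromagnetic, $\pi_1\pi_2\le\pi_0\pi_3$. This is equivalent to each of

$$\frac{\mu_{02}}{\pi_0}\le\frac{\mu_{13}}{\pi_1},\qquad\frac{\mu_{01}}{\pi_0}\le\frac{\mu_{23}}{\pi_2},\qquad\frac{\mu_{23}}{\pi_3}\le\frac{\mu_{01}}{\pi_1},\qquad\frac{\mu_{13}}{\pi_3}\le\frac{\mu_{02}}{\pi_2}.$$

We can therefore give each face a weight $\lambda$ with

$$\max\Big(\frac{\mu_{01}\mu_{02}}{\pi_0},\frac{\mu_{13}\mu_{23}}{\pi_3}\Big)\le\lambda\le\min\Big(\frac{\mu_{01}\mu_{13}}{\pi_1},\frac{\mu_{02}\mu_{23}}{\pi_2}\Big). \tag{4.2}$$

Define a self-adjoint operator $\mathcal L$ on $L^2(\mu)$ by

$$\langle\xi,\mathcal L\xi\rangle_\mu=\|\nabla^*\xi\|^2+\sum_{\text{faces}}\lambda\,(\xi_{01}+\xi_{13}-\xi_{02}-\xi_{23})^2.$$

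The bracket vanishes on gradients, so $\mathcal L\nabla=\nabla L$.

Note that $\pi(x)\nabla^*\xi(x)$ is the sum of $\mu\xi$ over the edges entering $x$, minus the sum over those leaving $x$. Two distinct edges therefore interact in the quadratic form only if they lie in a common face, and that face is unique. The coefficients of $2\xi_{01}\xi_{02}$, $2\xi_{13}\xi_{23}$, $2\xi_{01}\xi_{13}$ and $2\xi_{02}\xi_{23}$ are

$$\frac{\mu_{01}\mu_{02}}{\pi_0}-\lambda,\qquad\frac{\mu_{13}\mu_{23}}{\pi_3}-\lambda,\qquad\lambda-\frac{\mu_{01}\mu_{13}}{\pi_1},\qquad\lambda-\frac{\mu_{02}\mu_{23}}{\pi_2}.$$

For opposite edges the coefficient is $-\lambda$. By (4.2), all off-diagonal entries of $\mathcal L$ are nonpositive. Hence $e^{-t\mathcal L}$ has nonnegative entries.

By (4.1), $\Phi=\nabla^*\xi$ with $\xi(x,s)=\nabla\psi_s(x,s)$. Let $M$ be $\frac12\sum_sa_sx_s$ minus its mean. Then $|\xi|\le\nabla M$ on every edge, and so

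$$|e^{-t\mathcal L}\xi|\le e^{-t\mathcal L}\nabla M=\nabla e^{-tL}M.$$

We have $e^{-tL}\Phi=\nabla^*e^{-t\mathcal L}\xi$, and $\nabla L^{-1}\nabla^*$ is an orthogonal projection. Therefore

$$\langle\Phi,L^{-1}e^{-2tL}\Phi\rangle\le\|e^{-t\mathcal L}\xi\|_\mu^2\le\langle M,Le^{-2tL}M\rangle.$$

The operator $Le^{-2tL}$ is at most $1/t$. It is also at most $W^{-1}$, and $W^{-1}\le10A$ by Lemma 2. Split $M$ into $H^mM$ and $M-H^mM$. By (3.1),

$$\langle M,Le^{-2tL}M\rangle\le40\langle M,U_{2m}M\rangle+\frac{2m}t\langle M,LM\rangle.$$

Here $\langle M,LM\rangle\le\sum a_s^2$. Take $m=\lceil\sqrt t\,\rceil$ and apply Proposition 1. □

We now pass from $L$ to $A$. Below, $\varepsilon$ denotes a positive nonincreasing function that tends to zero at infinity. It depends only on $b$ and on the range or radius, and it may change from line to line.

**Proposition 2** *For every null sum $\Phi$ of radius $R$ and every centered $f\neq0$,*

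$$|\langle\Phi,A^{-1}f\rangle|\le\varepsilon(\tau)\,\sigma(f)\,|\Phi|.$$

*Under (D), $\varepsilon(\tau)$ can be replaced by $K(\log(2+\tau))^{-c}$.*

**Proof** For a centered function $\Psi$, let $[\Psi]$ be the least $m$ such that $\delta(\Psi)\le m$ and $\Psi=\sum D_s\psi_s$ with $\sum\delta_s(\psi_s)^2\le m^2$. This is a norm. By (4.1), both $\|\Psi\|^2$ and $\langle\Psi,L^{-1}\Psi\rangle$ are at most $[\Psi]^2/4$. Lemma 2 then gives $\sigma(\Psi)\le3[\Psi]$. We need three further bounds:

$$[\Phi]\le K|\Phi|,\qquad[Ak]\le K\delta(k),\qquad\delta(e^{-tL}k)\le K(1+t)^2\delta(k). \tag{4.3}$$

For the first, write $\Phi=\sum\phi_s$. For each frozen outside configuration, $-\sum_{y\in B(s,R)}D_y$ generates an irreducible chain with boundedly many states and flip rates at least $c$. Since $\phi_s$ has stationary mean zero for that chain, $\phi_s=\sum_{y\in B(s,R)}D_y\chi_s$ with $\|\chi_s\|_\infty\le K\|\phi_s\|_\infty$. Take $\psi_y=\sum_{s\in B(y,R)}\chi_s$. Also $\delta(\Phi)\le K|\Phi|$ by locality.

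For the second, order the even sites and write

$$k-P_{\rm e}k=\sum_{s\text{ even}}D_s\psi_s,\qquad\psi_s=\Big(\prod_{y\text{ even},\ y<s}P_y\Big)k.$$

The conditional laws in this product do not involve $x_s$, so $\delta_s(\psi_s)\le\delta_s(k)$. Coupling the updates gives $\delta_s(P_{\rm e}k)\le\sum_{y\in B(s,1)}\delta_y(k)$ for every $s$. The odd sites are treated in the same way.

For the third, run the continuous time sampler from two configurations that differ only at $s$, using the same clocks and uniform variables. A disagreement at $y$ at time $t$ requires a path from $s$ to $y$ along which the clocks ring in order. Its probability is at most

$$\sum_{i\ge d(s,y)}\frac{(4t)^i}{i!}\le e^{11t-d(s,y)}.$$

Thus $\delta_s(e^{-tL}k)\le\sum_y\min(1,e^{11t-d(s,y)})\delta_y(k)$. This symmetric matrix has row sums at most $K(1+t)^2$, which proves (4.3).

By the first bound we may normalize so that $[\Phi]\le1$. Put $\Phi_0=\Phi$. For times $t_j\ge1$ to be chosen, define

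$$k_j=\frac13\Big(\Phi_j+\int_0^{t_j}e^{-tL}\Phi_j\,dt\Big),\qquad\Phi_{j+1}=\Phi_j-Ak_j.$$

By (4.3), $[\Phi_j]\le m_j$, where $m_0=1$ and $m_{j+1}=K_1t_j^3m_j$ for a constant $K_1\ge2$. Also $\|k_j\|\le t_jm_j\le m_{j+1}/2$, so $\sum_{i<j}\|k_i\|\le m_j$. Evaluating the integral gives

$$\Phi_{j+1}=(I-\tfrac13AW)\Phi_j+\tfrac13AL^{-1}e^{-t_jL}\Phi_j.$$

The operator $AW$ is self-adjoint for the inner product $\langle\cdot,A^{-1}\cdot\rangle$, whose norm is $\sigma$. By Lemma 2 its spectrum lies in $[1/10,3]$. For the second term we use $\sigma^2(Ak)=\langle k,Ak\rangle\le\langle k,Lk\rangle$ and Lemma 3. We obtain

$$\sigma(\Phi_{j+1})\le\tfrac{29}{30}\sigma(\Phi_j)+\tfrac13\eta(t_j)^{1/2}m_j.$$

Put $\kappa=59/60$, and let $t_j$ be the least $t\ge1$ with $\eta(t)^{1/2}m_j\le\kappa^j/20$. By induction, $\sigma(\Phi_j)\le3\kappa^j$. Since $\Phi=A\sum_{i<j}k_i+\Phi_j$,

$$|\langle\Phi,A^{-1}f\rangle|\le m_j\|f\|+3\kappa^j\sigma(f)=(m_j\tau^{-1/2}+3\kappa^j)\,\sigma(f).$$

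The sequence $m_j$ is determined by $K_1$ and $\eta$. Hence the infimum over $j$ of the last bracket is a function $\varepsilon(\tau)$ as required.

Under (D) we have $\log m_{j+1}\le K(1+j+\log m_j)$. So $\log m_j\le K_2^j$ for some $K_2>1$. For large $\tau$, take the largest $j$ with $K_2^j\le\frac14\log\tau$. The bracket is then at most $\tau^{-1/4}+K(\log\tau)^{-c}$. □

**Theorem 2** *Let the field (2.1) be ferromagnetic. Let $f$ be nonconstant, with integrated autocorrelation time $\tau$, and let $C$ be a control variate of range $r$.*

*(a) We have $v(f,C)^2\le\varepsilon(\tau)\,\sigma^2(f)\,|C|^2$.*

*(b) If $C$ is of martingale type, then $\mathrm{gain}(f,C)\le\varepsilon(\tau)$.*

*(c) If the field is homogeneous and $f$ is translation invariant, then $\mathrm{gain}(f,C)\le K'\varepsilon(\tau)$ for every $C$. Here $K'$ depends on $r$ and on the values of the couplings and external field, but not on $N$, $f$ or $C$.*

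*Under (D), $\varepsilon(\tau)$ can be replaced by $K(\log(2+\tau))^{-c}$.*

**Proof** Part (a) follows from Lemma 1 and Proposition 2.

In (b), orthogonality of martingale differences gives $v(C)=\sum_sEC_s^2$. Every possible pattern in the window of $C_s$ has probability at least $c$. Hence $v(C)\ge c|C|^2$, and (a) applies.

For (c) we must deal with cancellation between the terms of $C$. We may assume that $N$ is large compared with $r$, since $\tau$ is bounded on the finitely many remaining tori.

The translations that preserve parity also preserve $f$ and the law of the fine chain. Averaging $C$ over them, as in Greenwood et al. (1996), leaves $v(f,C)$ unchanged and does not increase $v(C)$. So we may assume that $C$ consists of the translates of a pair $\theta=(C_{s_0},C_{s_1})$, with $s_0$ even and $s_1$ odd. The admissible pairs form a finite-dimensional space that does not depend on $N$.

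For $z=(y,j)$, let $Y_z$ be the spin drawn when site $y$ is updated at step $j$. The sum $F_n=n\bar C_n$ is a function of $Z^0$ and the $Y_z$. Their joint probability is $\pi(Z^0)$ times a product of one-site conditional probabilities. Each factor is at least $c$ and involves five nearby variables.

Call $z$ *interior* if $2r+2<j<2n-2$. For interior $z$, let $\partial_zF_n$ be the change in $F_n$ when $Y_z$ goes from $-1$ to $1$. It is a function of boundedly many variables near $z$. Up to translation, it depends only on $\theta$ and the parity of $y$. Thus

$$\|\theta\|_*=\max_{z\text{ interior}}\|\partial_zF_n\|_\infty$$

is a seminorm that does not depend on $N$ or on large $n$.

Suppose $\|\theta\|_*=0$. Then $F_n$ is unchanged when all interior variables are set to $1$. This makes all but boundedly many of the $C^{(i)}$ constant, so $v(C)=0$. Adding such a pair affects neither $v(C)$ nor $v(f,C)$. We may therefore restrict $\theta$ to a fixed complement of the kernel of the seminorm. There, equivalence of norms gives $|C|\le K'N\|\theta\|_*$.

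For large $n$, choose at least $cnN^2$ interior points $z$ of the parity that attains the maximum. Take them so far apart that no factor of the joint probability, and no term $C_s^{(i)}$, involves two of them. Given all other variables, the chosen $Y_z$ are independent, each takes either value with probability at least $c$, and $F_n$ is additive in them. Therefore

$$\operatorname{var}F_n\ge c\sum_{z\text{ chosen}}E(\partial_zF_n)^2\ge cnN^2\|\theta\|_*^2.$$

Hence $|C|^2\le K'v(C)$, with a new $K'$, and (c) follows from (a). □

**Remark** For the random sweep, Lemma 3 gives a polynomial rate under (D), with a moment ratio in place of the restriction on the range. Let $X^j$ be the state after $j$ updates at uniformly chosen sites $s_1,\dots,s_j$, and count $N^2$ updates as one sweep. Take any functions $\psi_s$ with $P_s\psi_s=0$, and put $\Phi=\sum\psi_s$.

The control variate $n^{-1}\sum_{j\le nN^2}\psi_{s_j}(X^j)$ has asymptotic variance $\sum\|\psi_s\|^2$. By the usual martingale approximation, its asymptotic covariance with the empirical estimator is $\langle f,L^{-1}\Phi\rangle$, and that estimator has asymptotic variance at least $\langle f,L^{-1}f\rangle$. Write the latter as $\tilde\tau\|f\|^2$ and suppose $\tilde\tau\ge1$. Split $\Phi$ into $e^{-tL}\Phi$ and the rest, with $t=\sqrt{\tilde\tau}$. Lemma 3 and the bound $\|L^{-1}(I-e^{-tL})\Phi\|^2\le t\langle\Phi,L^{-1}\Phi\rangle$ show that the gain is at most

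$$K\tilde\tau^{-\alpha/16}\,\frac{\sum_s\|\psi_s\|_\infty^2}{\sum_s\|\psi_s\|^2}.$$

## 5 The Ising model

To apply Theorem 2 we need a lower bound on $\tau$. The following one involves only spatial covariances. Let $\omega$ be the smallest positive number with $e^{i\omega N}=1$.

**Lemma 4** *Let the field be homogeneous. Let $f=\sum_yf_y$ be a nonconstant local sum of radius $R$ whose terms are the translates of $f_0$. Suppose that $\rho(y)=\operatorname{cov}(f_0,f_y)\ge0$ for all $y=(y_1,y_2)$, and put*

$$\Delta=\frac{\sum_y\rho(y)(1-\cos\omega y_1)}{\sum_y\rho(y)}.$$

*Then $\tau\ge c\Delta^2N^2$.*

**Proof** Center the $f_y$ and put $\hat\rho(k)=\sum_y\rho(y)\cos ky_1$, using representatives with $|y_1|\le N/2$. Since $\hat\rho(\omega)\ge0$, we have $\Delta\le1$. Let $\ell=\lfloor\sqrt\Delta/(4\omega)\rfloor$. If $\ell<2R$, the claim follows from $\tau\ge1/2$. Otherwise let

$$p(z)=\frac{1-T_\ell(z)}{\ell^2(1-z)}.$$

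This is a polynomial of degree $\ell-1$, with $p(1)=1$ and $0\le p\le1$ on $[0,1]$. On centered functions, $p(H)\le4\ell^{-2}A^{-1}$. By (3.2),

$$q(k)=\sum_y\langle f_0,(I-p(H))f_y\rangle\cos ky_1$$

is an even trigonometric polynomial of degree at most $2\ell$.

Every translation either preserves $P_{\rm e}$ and $P_{\rm o}$ or exchanges them, so it commutes with $H$. If $k$ is a multiple of $\omega$, it follows that $N^2q(k)$ is the Hermitian form of $I-p(H)$ at $\sum_ye^{iky_1}f_y$. For such $k$,

$$0\le q(k)\le\hat\rho(k)\le\hat\rho(0).$$

Bernstein's inequality gives $\sup|q'|\le2\ell\sup|q|$. Since $\ell\omega\le1/4$, we deduce that $\sup|q|\le2\hat\rho(0)$. Applying the inequality twice and using $q'(0)=0$,

$$q(0)\le q(\omega)+4\ell^2\omega^2\hat\rho(0)\le(1-\Delta/2)\hat\rho(0).$$

Thus $\frac12\Delta\|f\|^2\le\langle f,p(H)f\rangle\le4\ell^{-2}\sigma^2(f)$, which proves the lemma. □

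Now let $J_{sy}=\beta\ge0$ and $h_s=0$, and put $\beta_c=\frac12\log(1+\sqrt2)$. Consider the nearest neighbor correlation

$$f(x)=\frac1{2N^2}\sum_{\langle s,y\rangle}x_sx_y.$$

We use four known facts.

(F1) For $\beta<\beta_c$, the spectral gap of $L$ is bounded below uniformly in $N$ (Martinelli et al., 1994; for the torus see Lubetzky and Sly, 2013).

(F2) At $\beta_c$, the mean spin at the center of a square of side $\ell$ with plus boundary condition is at most $K\ell^{-\alpha}$, for some $\alpha>0$ (Duminil-Copin et al., 2011).

(F3) At $\beta_c$, $N^2\operatorname{var}f$ lies between $c\log N$ and $K\log N$ (Ferdinand and Fisher, 1969).

(F4) At $\beta_c$, take two bonds $\langle s,y\rangle$ and $\langle s',y'\rangle$ whose positions, divided by $N$, converge to distinct points $z$, $z'$ of the unit torus. Then $N^2\operatorname{cov}(x_sx_y,x_{s'}x_{y'})$ converges to a function of $z-z'$ that tends to infinity as $z-z'\to0$ (Izyurov et al., 2021, Corollary 4 and Theorem 5).

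Recall that $\mathrm{gain}_r$ is the supremum of $\mathrm{gain}(f,C)$ over all control variates of range $r$.

**Theorem 3** *Let $f$ be the nearest neighbor correlation of the Ising model on the $N\times N$ torus, sampled with the checkerboard Gibbs sampler.*

*(a) If $\beta<\beta_c$, then $\mathrm{gain}_r\ge1-Ke^{-cr}$, with constants depending only on $\beta$.*

*(b) If $\beta=\beta_c$, then for each fixed $r$,*

$$\mathrm{gain}_r\le K(\log N)^{-c},\qquad\tau\ge\frac{cN^2}{\log^2N},\qquad\sigma^2(f)\ge\frac c{\log N}.$$

*The ratio of the asymptotic variances of $E_n^0f$ and the best local estimator of range $r$ tends to $1$ as $N\to\infty$.*

*(c) If $\beta=\beta_c$, the maximum likelihood estimator of $\pi f$ in the model (2.1), with all $J_{sy}$ and $h_s$ unknown, has asymptotic variance at most $KN^{-2}\log^2N$.*

**Proof** (a) By (F1) and Lemma 2, $H\le e^{-c}$ on centered functions. Put $g=\frac12(I+H+\dots+H^{k-1})f$, a local sum of radius $k$. Then $G_n(f-Ag)=G_nH^kf$ is a local estimator of range $k+1$. Its asymptotic variance is at most $e^{-2ck}\sigma^2(f)$.

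(b) Apply Lemma 4 to $2N^2f$, with $f_y=x_yx_{y+(1,0)}+x_yx_{y+(0,1)}$. The second Griffiths inequality gives $\rho\ge0$. By (F4) and Fatou's lemma,

$$\liminf_{N\to\infty}\sum_y\rho(y)(1-\cos\omega y_1)>0.$$

By (F3), $\sum_y\rho(y)=4N^2\operatorname{var}f$ is of order $\log N$. Hence $\Delta\ge c/\log N$ for large $N$, and the bounds on $\tau$ and $\sigma^2(f)$ follow.

Condition on the spins outside a square that is centered at $s$, excludes $y$, and has side proportional to $d(s,y)$. Monotonicity in the boundary condition and (F2) give $\operatorname{cov}(x_s,x_y)\le Kd(s,y)^{-\alpha}$. Thus (D) holds, and Theorem 2(c) gives the bound on $\mathrm{gain}_r$.

Finally, with $w=f-P_{\rm e}f$,

$$E_n^0f-G_nf=\frac1{2n}\sum_{i=0}^{n-1}\big(w(Z^{2i})-w(Z^{2i+1})\big).$$

The $w(Z^{2i+1})$ are martingale differences, and the $w(Z^{2i})$ are reverse martingale differences. So this difference has asymptotic standard deviation at most $\|w\|\le\tau^{-1/2}\sigma(f)$. The last assertion follows.

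(c) Perturb the exponent in (2.1) in the direction $g=\sum\vartheta_{sy}x_sx_y+\sum\vartheta_sx_s$. The score of an update at $s$ is $D_sg$, evaluated after the update. The Fisher information per sweep in this direction is therefore $\langle g,Lg\rangle$. By (3.4), the information matrix is at least $cI$.

By symmetry, the derivative of $\pi f$ with respect to each $J_{sy}$ is $\operatorname{var}f$, and the derivative with respect to each $h_s$ is zero. Maximum likelihood theory for finite Markov chains (Billingsley, 1961) and the delta method give an asymptotic variance of at most $KN^2(\operatorname{var}f)^2$. Now use (F3). □

**Remark** The estimator in (c) is only a benchmark, since evaluating it requires an expectation under the fitted field. It measures how much information the output contains. Relative to it, the empirical estimator and every local estimator of fixed range have efficiency $O(N^{-2}\log^3N)$ at the critical point.
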